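# Exact posterior contraction in Bayesian functional regression: the parametric rate and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine posterior contraction rates in the Bayesian functional regression model of Berrendero, Coín and Cuevas, where the response depends on an unknown number of marginals of a stochastic process. These authors proved rates $n^{-\gamma}$, $\gamma<1/2$, for Lipschitz processes, compact parameter sets and very light-tailed priors on the number of components. We first show that the best rate available in that generality is $\log n/\sqrt{n\log\log n}$: it holds under much weaker assumptions, and an example attains it. We then prove that, for priors with independent components and nondegenerate processes, the rate is exactly $n^{-1/2}$. This needs no compactness and no tail condition on the number of components, and it covers both rough and smooth regressors. We also obtain strong consistency for the number of components and identify the limit of the posterior.

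**Keywords:** functional regression · reproducing kernel Hilbert space · impact points · posterior contraction · Bernstein–von Mises theorem

## 1 Introduction

When a scalar response is predicted from a random curve, it is often desirable to use only a few values of the curve, at instants chosen by the data. Berrendero, Coín and Cuevas (2023), henceforth BCC, give a Bayesian treatment of this problem. They place a prior on all the unknowns of

$$Y=\alpha+\sum_{j=1}^p\beta_jX(t_j)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\tag{1.1}$$

including $p$. This amounts to a prior on a dense subspace of the reproducing kernel Hilbert space (RKHS) of $X$.

Their main asymptotic result (BCC, Theorem 11) gives the Hellinger contraction rate $n^{-\gamma}$ for a given $\gamma<1/2$. It assumes Lipschitz trajectories with a square integrable Lipschitz constant, compact parameter sets, a prior density bounded below near the truth, and a prior on $p$ with

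$$\pi(p)=O(e^{-\delta p\log p}),\qquad \delta>16(3-4\gamma)/(1-2\gamma).$$

These hypotheses exclude Gaussian coefficients, untruncated Poisson priors, and three of the four Gaussian regressors in their simulations. The conclusion also leaves open whether the parametric rate is reached.

We answer this question in both directions. Under the hypotheses of BCC the parametric rate can fail, and the sharp rate is $\log n/\sqrt{n\log\log n}$. On the other hand, if the components are independent under the prior, as BCC propose in practice, and the process is nondegenerate, then the rate is exactly $n^{-1/2}$ for *every* $\pi$ that charges the true dimension. All four Gaussian regressors are nondegenerate in the required sense.

### Impact points, mixtures and earlier work

For a single impact point and a fractional Brownian regressor with Hurst index $\nu$, McKeague and Sen (2010) found the rate $n^{-1/(2\nu)}$ and the limit law of the least squares location estimator. Kneip et al. (2016) and Poß et al. (2020) give frequentist estimators for an unknown number of points. On the Bayesian side, Lian et al. (2016) treat the $L^2$-model. Berrendero et al. (2026) use a prior of the present kind to test a functional mean; their rate under the null assumes bounded $p$ and separated times.

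Model (1.1) resembles a finite mixture of unknown order, for which Guha et al. (2021) give the rate $\sqrt{\log n/n}$. We eliminate overfitted models by comparing prior masses, an idea taken from Chambaz and Rousseau (2008) and Rousseau and Mengersen (2011). Here, however, the coefficients are signed and unbounded, so arbitrarily many components can nearly cancel. Our main technical result, Proposition 8, bounds the prior probability of such cancellations uniformly in $p$.

### Some facts on RKHS's and notation

The process $X$ has continuous paths on $[0,1]$, finite second moments and covariance function $K$; it need not be centered. We write $\|\cdot\|_2$ for the $L^2$-norm of a random variable, and $\mathcal H(K)$ for the RKHS, with norm $\|\cdot\|_K$. The reproducing property gives, for $\psi\in\mathcal H(K)$,

$$\Big|\sum_jc_j\psi(s_j)\Big|\le\|\psi\|_K\ \operatorname{sd}\Big(\sum_jc_jX(s_j)\Big),\tag{1.2}$$

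where sd is the standard deviation. Moreover, for any square integrable $U$, the function $t\mapsto\operatorname{Cov}(U,X(t))$ lies in $\mathcal H(K)$ and has norm at most $\|U\|_2$. The positive constants $c,C$ may change from line to line and may depend on the process, the prior and the true parameter.

### Organization of the article

Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their scope. Proofs and examples are in Appendix A.

## 2 The Bayesian RKHS model

The parameter space is $\Theta=\bigcup_{p\ge1}\Theta_p$, where $\Theta_p=\mathbb R^p\times[0,1]^p\times\mathbb R\times(0,\infty)$. Its elements are $\theta=(b,\tau,\alpha,\sigma^2)$, with $b=(\beta_j)$ and $\tau=(t_j)$. Put $\mu_\theta=\alpha+\sum_j\beta_jX(t_j)$. The error in (1.1) is independent of $X$, and $f_\theta$ denotes the density of $(X,Y)$ with respect to the product of the law of $X$ and Lebesgue measure.

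The observations $(X_i,Y_i)$ are i.i.d. from $f_0=f_{\theta_0}$, where $\theta_0=(b_0,\tau_0,\alpha_0,\sigma_0^2)\in\Theta_{p_0}$ has components $(\beta_k^0,t_k^0)$. We write $P_0$ and $\mathbb E_0$ for their law and expectation, and $\mu_0=\mu_{\theta_0}$. Besides the Hellinger distance, given by $d_H^2(f,f')=1-\int\sqrt{ff'}$, we use

$$d_2(\theta_0,\theta)=\|\mu_\theta-\mu_0\|_2+|\sigma^2-\sigma_0^2|.$$

### Prior distributions

The prior $\Pi$ is a probability measure on $\Theta$. Its marginal for $p$ is $\pi$, and $\Pi_n$ is the posterior given $n$ observations. In the hierarchical priors of BCC, $b$ and $\tau$ are independent given $p$, with arbitrary laws, while $\alpha$ and $\sigma^2$ are independent of everything else.

## 3 Posterior contraction

Let $B(r)=\{\theta:d_H(f_0,f_\theta)\le r\}$.

**Definition 1.** A sequence $\epsilon_n$ is a *contraction rate* if $\Pi_n(B(M_n\epsilon_n))\to1$ in probability whenever $M_n\to\infty$, and similarly for other distances. The rate is *exact* if also $\Pi_n(B(m_n\epsilon_n))\to0$ in probability whenever $m_n\to0$.

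### 3.1 Sharp general rates via sieves

**Condition 2** (Basic constraints). For some $\nu\in(0,1]$ and $a>0$:

1. $\|X(t)-X(s)\|_2\le C|t-s|^\nu$ for all $s,t$.
2. $\Pi$ dominates a positive multiple of Lebesgue measure on some product of nondegenerate closed intervals in $\Theta_{p_0}$ that contains $\theta_0$.
3. For all $y>0$ and $j\le p$, we have $\Pi(|\beta_j|>y\mid p)\le Cy^{-a}$ and $\Pi(|\alpha|+\sigma^2+\sigma^{-2}>y)\le Cy^{-a}$.

The hypotheses of BCC's Theorem 11 imply this condition with $\nu=1$. Set $D_0=p_0+p_0/\nu$ and $D=D_0+2$.

**Theorem 3.** *Assume Condition 2, and let $p_n$ be the least positive integer with $\pi(p>p_n)\le n^{-2D-4}$. Then, for some $M>0$,*

$$\Pi_n\Big(\theta:d_H(f_0,f_\theta)>M\sqrt{p_n\log n/n}\Big)=O(1/n)\qquad P_0\text{-a.s.}$$

Evaluating $p_n$ gives the following contraction rates.

| Prior on $p$ | Rate |
|---|---|
| finite support | $\sqrt{\log n/n}$ |
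| $\pi(p)=O(e^{-\delta p\log p})$ for some $\delta>0$ | $\log n/\sqrt{n\log\log n}$ |
| $\pi(p)=O(e^{-\delta p})$ for some $\delta>0$ | $\log n/\sqrt n$ |
| all moments finite | $n^{-\gamma}$ for every $\gamma<1/2$ |

The second row strictly improves the theorem of BCC. The first two rows cannot be improved, even within their setting.

**Proposition 4.** *There are centered Gaussian processes whose paths are Lipschitz with square integrable constant, and hierarchical priors on compact parameter sets satisfying Condition 2, for which $\Pi_n(B(c\epsilon_n))\to0$ in probability along a subsequence. This happens in each of the following cases.*

*(a) $\epsilon_n=\log n/\sqrt{n\log\log n}$, the process is integrated Brownian motion, and $\pi(p)=O(e^{-\delta p\log p})$ for any prescribed $\delta>0$.*

*(b) $\epsilon_n=\sqrt{\log n/n}$, $\pi(1)=1$, and all the remaining parameters have uniform priors.*

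### 3.2 The parametric rate via moments

To remove the logarithms we need some structure in both the prior and the process.

**Condition 5** (Independent components). Given $p$, the variables $\beta_1,\dots,\beta_p$, $t_1,\dots,t_p$ and $(\alpha,\sigma^2)$ are independent, with laws that do not depend on $p$. The $\beta_j$ have a common density $g$ of bounded variation, the $t_j$ have a common bounded density, and $(\alpha,\sigma^2)$ has a bounded density.

For instance, one may take Gaussian or Student coefficients, uniform times, a Gaussian or Cauchy intercept and an inverse-gamma variance. The prior requirements in Conditions 2 and 5 then reduce to $\pi(p_0)>0$.

**Condition 6** (Nondegeneracy). The $\beta_k^0$ are nonzero, the $t_k^0$ are distinct, and:

1. For some $\kappa>0$, every $Z=c_0+\sum_jc_jX(s_j)$ satisfies $\mathbb P(|Z|\ge\kappa\|Z\|_2)\ge\kappa$.
2. There is a function $w$ such that $wq\in\mathcal H(K)$ for all polynomials $q$, with $w(t_k^0)\ne0$ for all $k$ and $\operatorname{Leb}\{|w|\le y\}\le Cy^{a_0}$ for some $a_0\in(0,1]$ and all $y>0$.
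3. If $\nu<1$, then for each $k$ and all small $\ell>0$ there is $\psi\in\mathcal H(K)$ with $\psi(t_k^0)=1$, $\psi(t)=0$ for $|t-t_k^0|\ge\ell$, and $\|\psi\|_K\le C\ell^{-\nu}$.

Part 1 is the small-ball condition of Mendelson (2015), which every Gaussian process satisfies. Part 3 is a dual form of strong local nondeterminism (Pitt, 1978).

In Appendix A.4 we verify all three parts for Brownian motion and its fractional, integrated and geometric versions, for the Ornstein–Uhlenbeck process, and for the Gaussian process with squared exponential kernel. When $X(0)$ is deterministic we require $t_k^0>0$, since a component at $0$ is then only an intercept.

For $\theta\in\Theta_{p_0}$, let $d_\Theta(\theta_0,\theta)$ be the minimum, over relabelings of the components, of

$$|\alpha-\alpha_0|+|\sigma^2-\sigma_0^2|+\sum_{k=1}^{p_0}\big(|\beta_k-\beta_k^0|+|t_k-t_k^0|^\nu\big).$$

Put $d_\Theta(\theta_0,\theta)=\infty$ for $\theta\notin\Theta_{p_0}$. The following is our main result.

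**Theorem 7.** *Assume Conditions 2, 5 and 6. Then, whatever the tail of $\pi$:*

*(i) $n^{-1/2}$ is the exact contraction rate relative to $d_H$. It is also a contraction rate relative to $d_2$ and $d_\Theta$.*

*(ii) For some $\eta'>0$, we have $\Pi_n(p\ne p_0)=O(n^{-\eta'})$ almost surely. Moreover, $\Pi_n(d_\Theta(\theta_0,\theta)>n^{-\gamma})\to0$ almost surely for every $\gamma<1/2$.*

Thus the posterior locates the impact points at the rate $n^{-1/(2\nu)}$ without knowing $\nu$ or $p_0$. Part (ii) holds at every parameter satisfying the conditions, whereas the Doob-type Theorem 5 of BCC leaves an unspecified null set. Proposition 4(a) shows that Condition 5 cannot simply be dropped, and Proposition 4(b) shows the same for Condition 6.2.

The proof rests on the following description of small Hellinger balls.

**Proposition 8.** *Under the conditions of Theorem 7 there is $\eta\in(0,1]$ such that, for all small $r$,*

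$$\sup_{p\ne p_0}\Pi(B(r)\mid p)\le Cr^{D+\eta}\qquad\text{and}\qquad B(r)\cap\Theta_{p_0}\subseteq\{\theta:d_\Theta(\theta_0,\theta)\le Cr\}.$$

#### A remark on logistic regression

In the logistic model $\mathbb P(Y=1\mid X)=1/(1+e^{-\mu_\theta})$, we delete $\sigma^2$ from all definitions and set $D=D_0+1$.

**Corollary 9.** *Theorem 3 holds in the logistic model. So does Theorem 7, provided that all moments of $\pi$ are finite.*

### 3.3 The limit of the posterior

On $\Theta_{p_0}$, label the components by increasing time and define

$$u=\sqrt n\,(\alpha-\alpha_0,\ b-b_0,\ \sigma^2-\sigma_0^2),\qquad v=n^{1/(2\nu)}(\tau-\tau_0).$$

Let $\varpi_n$ be the posterior density of $z=(u,v)$ given $p=p_0$.

**Theorem 10.** *In addition to the conditions of Theorem 7, suppose that $X$ is centered Gaussian, all $t_k^0$ lie in $(0,1)$, and the prior density on $\Theta_{p_0}$ is continuous at $\theta_0$. Then $\varpi_n$ converges in law in $L^1(\mathbb R^{2p_0+2})$ to $\Lambda/\int\Lambda$ in the following cases, where $\xi\sim\mathcal N(0,\Gamma)$ and $\Gamma$ is nonsingular.*

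*(a) If $\nu=1$ and $X$ is mean-square differentiable at each $t_k^0$, then $\log\Lambda(z)=z^T\xi-z^T\Gamma z/2$, where $\Gamma$ is the Fisher information of the model $\Theta_{p_0}$.*

*(b) Let $\nu<1$ and $\|X(t)-X(s)\|_2^2=G(|t-s|)$, where $G\in C^2(0,1)$ and $G(h)\sim c_*^2h^{2\nu}$ as $h\to0$, with $c_*>0$. Let $t\mapsto K(t,t)$ be in $C^1(0,1)$. Then*

$$\log\Lambda(z)=u^T\xi-\tfrac12u^T\Gamma u+\sum_{k=1}^{p_0}\Big(a_kW_k(v_k)-\tfrac12a_k^2|v_k|^{2\nu}\Big),\qquad a_k=\frac{c_*|\beta_k^0|}{\sigma_0}.$$

*Here $\Gamma$ is the Fisher information when $\tau_0$ is known. The $W_k$ are standard two-sided fractional Brownian motions of index $\nu$, independent of each other and of $\xi$.*

*In both cases, equal-tailed credible intervals for $\alpha$, $\sigma^2$ and each $\beta_k$ have asymptotically their nominal frequentist coverage.*

Case (a) includes the squared exponential kernel. Case (b) includes the Brownian, fractional Brownian and Ornstein–Uhlenbeck regressors. It is a Bayesian counterpart, with $p$ unknown, of Theorem 2.1 of McKeague and Sen (2010).

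## 4 Conclusion

For general priors, the tail of $\pi$ can cost logarithmic factors, and we have found their sharp order in the setting of BCC. With independent components and a nondegenerate process, that tail is irrelevant: the posterior behaves asymptotically as if $p_0$ were known.

Our results are pointwise in $\theta_0$, and the exponent $\eta'$ has not been optimized. As in the theory of BCC, we assume a proper prior and finitely many true components. In particular, the improper prior on $(\alpha,\sigma^2)$ used in their experiments is not covered.

## Appendix A. Proofs of posterior contraction

### A.1 Sharp general rates via sieves

Put $L_n(\theta)=\prod_{i\le n}(f_\theta/f_0)(X_i,Y_i)$ and $I_n(A)=\int_AL_n\,d\Pi$, so that $\Pi_n(A)=I_n(A)/I_n(\Theta)$. Condition 2.1 gives, for $\theta,\theta'\in\Theta_p$,

$$\|\mu_\theta-\mu_{\theta'}\|_2\le|\alpha-\alpha'|+C\sum_{j=1}^p\big(|\beta_j-\beta_j'|+|\beta_j||t_j-t_j'|^\nu\big).\tag{A.1}$$

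Since $\|f-f'\|_1\le\sqrt8\,d_H(f,f')$ and $d_H^2$ is subadditive over products,

$$\mathbb E_0|L_n(\theta)-L_n(\theta')|\le\sqrt{8n}\,d_H(f_\theta,f_{\theta'})\quad\text{for all }\theta,\theta'\in\Theta.\tag{A.2}$$

**Lemma A.1.**

*(i) $d_H(f_\theta,f_{\theta'})\le\|\mu_\theta-\mu_{\theta'}\|_2/\sigma+|\sigma^2-\sigma'^2|/\sigma^2$.*

*(ii) Under Condition 6.1, $d_H(f_0,f_\theta)\ge c\min\{d_2(\theta_0,\theta),1\}$ for all $\theta\in\Theta$.*

*Proof.* With $\Delta=\mu_\theta-\mu_{\theta'}$ and $S=\{2\sigma\sigma'/(\sigma^2+\sigma'^2)\}^{1/2}$,

$$d_H^2=1-S\,\mathbb E\exp\Big\{-\frac{\Delta^2}{4(\sigma^2+\sigma'^2)}\Big\},\qquad 1-S^2=\frac{(\sigma^2-\sigma'^2)^2}{(\sigma+\sigma')^2(\sigma^2+\sigma'^2)}.$$

Hence $d_H^2\le1-S^2+\|\Delta\|_2^2/(4\sigma^2)$, which gives (i).

Now take $\theta'=\theta_0$. We have $d_H^2\ge(1-S^2)/2\ge c\min\{(\sigma^2-\sigma_0^2)^2,1\}$, which settles the case $\sigma^2>\sigma_0^2+1$. In the remaining case we also have

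$$d_H^2\ge c\,\mathbb E\min\{\Delta^2,1\}\ge c\kappa\min\{\kappa^2\|\Delta\|_2^2,1\}.\qquad\square$$

Part (iii) of the next lemma is the square-root argument of Walker (2004).

**Lemma A.2.** *Let $\Pi(A)>0$.*

*(i) $P_0(\sup_nI_n(A)>y)\le\Pi(A)/y$.*

*(ii) If $A\subseteq B(r)$, then $P_0(\min_{n\le N}I_n(A)<\Pi(A)/2)\le6r\sqrt N$.*

*(iii) If every mixture of $\{f_\theta:\theta\in A\}$ is at Hellinger distance at least $\epsilon$ from $f_0$, then $\mathbb E_0I_n(A)^{1/2}\le\Pi(A)^{1/2}e^{-n\epsilon^2}$.*

*(iv) If $A\cap B(\epsilon)=\emptyset$ and $A$ splits into $N$ measurable sets of Hellinger diameter at most $\epsilon/2$, then $\mathbb E_0I_n(A)^{1/2}\le\sqrt{N\Pi(A)}\,e^{-n\epsilon^2/4}$.*

*Proof.* The sequence $I_n(A)/\Pi(A)$ is a positive martingale with mean one. Doob's maximal inequality gives (i). It also gives (ii), because $\mathbb E_0|I_N(A)/\Pi(A)-1|\le r\sqrt{8N}$ by (A.2).

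For (iii), note that $I_n(A)/I_{n-1}(A)=(\bar f/f_0)(X_n,Y_n)$, where $\bar f$ is a mixture over $A$ determined by the past. The square root of this ratio has conditional mean $1-d_H^2(f_0,\bar f)\le e^{-\epsilon^2}$, and we iterate.

For (iv), Hellinger balls are convex, so (iii) applies to each piece with $\epsilon/2$. Sum over the pieces and use the Cauchy–Schwarz inequality. $\square$

#### Proof of Theorem 3

*Prior mass.* By (A.1), Lemma A.1(i) and Condition 2.2,

$$\Pi(B(r))\ge cr^D,\qquad 0<r\le1.\tag{A.3}$$

Lemma A.2(ii) with $N=n$ and $r=n^{-2}$, together with the Borel–Cantelli lemma, shows that almost surely $I_n(\Theta)\ge cn^{-2D}$ eventually.

*Negligible sets.* Call a sequence of sets $A_n$ *negligible* if $\mathbb E_0I_n(A_n)^{1/2}=O(n^{-D-2})$. Finite unions preserve this property, and $\Pi(A_n)=O(n^{-2D-4})$ implies it by Jensen's inequality. For a negligible sequence, Markov's inequality gives $P_0(I_n(A_n)>n^{-2D-1})=O(n^{-3/2})$. Therefore $\Pi_n(A_n)=O(1/n)$ almost surely.

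*The sieve.* We claim that, for large $M$ and any integers $1\le q_n\le n$,

$$\{p\le q_n\}\setminus B\big(M\sqrt{q_n\log n/n}\big)\quad\text{is negligible.}\tag{A.4}$$

Consider the parameters with $p\le q_n$ for which one of $|\beta_j|$, $|\alpha|$, $\sigma^2$, $\sigma^{-2}$ exceeds $n^{A}$. Their prior mass is $O(n^{1-aA})$, so they are negligible for a large constant $A$.

Cut the remaining part of each $\Theta_p$, $p\le q_n$, into cubes of side $n^{-A'}$. By (A.1) and Lemma A.1(i), each piece has Hellinger diameter at most $Cn^{2A+1-\nu A'}$, which is below $1/n$ for large $A'$. There are at most $e^{Cq_n\log n}$ pieces. Lemma A.2(iv) gives the bound $\exp\{(C/2-M^2/4)q_n\log n\}$, proving (A.4).

Finally, $\{p>p_n\}$ is negligible by the definition of $p_n$. Apply (A.4) with $q_n=\min(p_n,n)$. When $p_n>n$ there is nothing to prove, since $d_H\le1$. $\square$

#### Proof of Proposition 4

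In both examples $p_0=1$, $\alpha_0=0$ and $\beta_1^0=\sigma_0^2=1$. We take $\alpha\sim\mathcal U[-1,1]$ and $\sigma^2\sim\mathcal U[1/2,2]$. Given $p=1$, we take $\beta_1\sim\mathcal U[-2,2]$ and $t_1\sim\mathcal U[0,1]$. For $k\ge k_0$, with $k_0$ large, let

$$n_k=2^{k!},\qquad N_k=n_k^{1/4},\qquad\lambda_k^2=\frac{\log n_k}{16n_k}.$$

We work along $n=n_k$ and often drop the index. The processes will be Gaussian, so Lemma A.1(ii) applies.

*Undetectable perturbations.* We use the second moment method of signal detection (see Ingster and Suslina, 2003). Let $Z_{ij}$, for $i\le m\le\log n$ and $j\le N$, be independent standard normal linear combinations of marginals of $X$. For $J\in\{1,\dots,N\}^m$ put $U_J=\lambda\sum_iZ_{iJ_i}$. Let $\theta_J$ have regression function $\mu_0+U_J$ and variance one.

If $J$ and $J'$ agree in $R$ places, a Gaussian integral gives

$$\mathbb E_0L_n(\theta_J)L_n(\theta_{J'})=(\mathbb Ee^{U_JU_{J'}})^n=\big((1-R\lambda^2)^2-m^2\lambda^4\big)^{-n/2}\le n^{R/8}e^{nm^2\lambda^4}.$$

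For independent uniform $J,J'$, the overlap $R$ is binomial with parameters $m$ and $1/N$. The average of $L_n(\theta_J)$ over $J$ therefore has mean one and second moment at most $(1+n^{-1/8})^me^{o(1)}\to1$. So it tends to one in $L^2$.

Suppose now that $A$ is a disjoint union of sets $A_J$ of equal prior mass, on which $d_H(f_\theta,f_{\theta_J})=o(n^{-1/2})$ uniformly. By (A.2), $I_n(A)/\Pi(A)\to1$ in probability. In view of Lemma A.2(i), it suffices to arrange that

$$\Pi(B(c\epsilon_n))=o(\Pi(A)).\tag{A.5}$$

*Example (a).* Let $X(t)=\int_0^tW(s)\,ds$ for a Brownian motion $W$, and let $t_1^0=1/4$. Put

$$m_k=\Big\lfloor\frac{\log n_k}{12\delta\log\log n_k}\Big\rfloor,\qquad q_k=1+3m_k,\qquad\pi(q_k)=e^{-\delta q_k\log q_k}=n_k^{-1/4+o(1)},$$

and give the remaining mass to $p=1$.

Cut $[1/2,1]$ into $mN$ intervals $[s_{ij},s_{ij}+2h]$. The second differences $X(s_{ij})-2X(s_{ij}+h)+X(s_{ij}+2h)$ are Wiener integrals over disjoint intervals, each with variance $2h^3/3$. Normalize them to obtain the $Z_{ij}$.

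Given $p=q_k$, draw $J$ uniformly. Use the time $1/4$ with coefficient $1$, and the times $s_{iJ_i},s_{iJ_i}+h,s_{iJ_i}+2h$ with coefficients $\lambda(2h^3/3)^{-1/2}(1,-2,1)$. These coefficients are deterministic and of size $n^{-1/8+o(1)}$. The prior thus has the required form, and $\mu_\theta=\alpha+\mu_0+U_J$.

Let $A$ be the set of these parameters with $|\alpha|,|\sigma^2-1|\le n^{-1/2}/\log n$. Then $\Pi(A)=n^{-5/4+o(1)}$.

For $l\le k$, prior draws with $p=q_l$ have $\|\mu_\theta-\mu_0\|_2\ge\lambda_l\sqrt{m_l}\ge\lambda_k\sqrt{m_k}\asymp\epsilon_n$. They lie outside $B(c\epsilon_n)$ if $c$ is small. The dimensions $q_l$ with $l>k$ have total mass $o(n^{-2})$.

For $p=1$, membership in $B(c\epsilon_n)$ keeps $\|X(t_1)\|_2$ bounded away from zero, since $|\beta_1|\le2$. Given $t_1$, it therefore confines each of $\beta_1,\alpha,\sigma^2$ to an interval of length $O(\epsilon_n)$. Hence $\Pi(B(c\epsilon_n))\le n^{-3/2+o(1)}$, and (A.5) holds.

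*Example (b).* Let $t_1^0=0$, $s_{k_0}=1$, and $s_k=n_k^{-1/5}$ for $k>k_0$. Cut the block $[s_{k+1},s_k]$ into $2N_k$ equal intervals. Take independent standard normals $Z_0$ and $Z_j^{(k)}$, and set $X=Z_0+V$. Here $V=\lambda_kZ_j^{(k)}$ on the $2j$-th interval of block $k$, $V$ interpolates linearly on the odd-numbered intervals, and $V(0)=0$.

The largest slope in block $k$ has $L^2$-norm

$$O\big(\lambda_kN_ks_k^{-1}\sqrt{\log N_k}\big)=O(n_k^{-1/20}\log n_k).$$

This is summable, so $X$ has a square integrable Lipschitz constant.

Take $m=1$. Let $A$ be the set where $t_1$ lies in an even-numbered interval of block $k$ and $|\alpha|,|\beta_1-1|,|\sigma^2-1|\le n^{-1/2}/\log n$. Then $\Pi(A)=s_kn^{-3/2+o(1)}$. On the other hand,

$$\|\mu_\theta-\mu_0\|_2^2=\alpha^2+(\beta_1-1)^2+\beta_1^2\|V(t_1)\|_2^2,$$

and $\|V(t)\|_2\ge\lambda_k/\sqrt2$ for $t\ge s_{k+1}+s_k/N_k$. For small $c$ it follows that

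$$\Pi(B(c\epsilon_n))\le C\epsilon_n^3(s_{k+1}+s_k/N_k)=s_kn^{-7/4+o(1)},$$

which proves (A.5). $\square$

### A.2 The parametric rate via moments

Let $E_r=\{\theta:\operatorname{sd}(\mu_\theta-\mu_0)\le r\}$, an event that involves only $(p,b,\tau)$. Write $\gamma_j=\beta_jw(t_j)$ and $\gamma_k^0=\beta_k^0w(t_k^0)$. The function $w$ is continuous, since it belongs to $\mathcal H(K)$ and $K$ is continuous.

Let $q$ be a polynomial of degree at most $m$, and let $\|q\|$ be the norm of its coefficient vector. By (1.2),

$$\Big|\sum_j\gamma_jq(t_j)-\sum_k\gamma_k^0q(t_k^0)\Big|\le C_m\|q\|\,r\qquad\text{on }E_r.\tag{A.6}$$

In particular, on $E_r$ any fixed number of the moments $\sum_j\gamma_jt_j^l$ lie in a deterministic cube of side $Cr$.

We first treat large $p$ by the Fourier method for concentration functions (Esseen, 1968).

**Lemma A.3.** *For every integer $m\ge1$ there are $p_*$ and $C$ such that $\Pi(E_r\mid p)\le C(r/\sqrt p)^m$ for all $p\ge p_*$ and all $r>0$.*

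*Proof.* By (A.6), it suffices to show that the sum of the $p$ i.i.d. vectors $\gamma_j(1,t_j,\dots,t_j^{m-1})$ has a density bounded by $Cp^{-m/2}$. Their characteristic function is

$$\varphi(x)=\mathbb E\,\hat g\big(w(t_1)q_x(t_1)\big),\qquad q_x(t)=\sum_{l<m}x_lt^l,$$

and $|\hat g(y)|\le C/|y|$ because $g$ has bounded variation.

Remez's inequality states that $\sup_{[0,1]}|q|\le(4/\operatorname{Leb}E)^m\sup_E|q|$ for $\deg q\le m$ and measurable $E\subseteq[0,1]$. It gives $\operatorname{Leb}\{|q_x|\le|x|^{3/4}\}\le C|x|^{-1/(4m)}$. Also, $\operatorname{Leb}\{|w|\le|x|^{-1/4}\}\le C|x|^{-a_0/4}$. Outside these two sets, $|wq_x|\ge|x|^{1/2}$. Hence $|\varphi(x)|\le C|x|^{-a_1}$ for $|x|\ge1$ and some $a_1>0$.

Choose $R$ with $|\varphi(x)|\le1/2$ for $|x|\ge R$. The inequality $1-\cos2y\le4(1-\cos y)$ yields

$$1-|\varphi(2x)|^2\le4(1-|\varphi(x)|^2).$$

For $0<|x|<R$, iterate until the argument has norm in $[R,2R)$. This gives $1-|\varphi(x)|^2\ge3|x|^2/(16R^2)$. With $p_*>m/a_1$, we obtain for $p\ge p_*$

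$$\int|\varphi|^p\le\int e^{-cp|x|^2}dx+2^{p_*-p}\int|\varphi|^{p_*}\le Cp^{-m/2}.$$

Fourier inversion completes the proof. $\square$

#### Proof of Proposition 8

*Reduction to bounded $p$.* By Lemma A.1(ii), $B(r)\subseteq\{d_2\le Cr\}\subseteq E_{Cr}$ for small $r$. Given $(b,\tau)$, the condition $d_2\le Cr$ confines $(\alpha,\sigma^2)$ to a square of side $2Cr$. For the first assertion it is therefore enough to show

$$\sup_{p\ne p_0}\Pi(E_r\mid p)\le Cr^{D_0+\eta}.\tag{A.7}$$

Lemma A.3 with $m\ge D_0+1$ gives this for all $p\ge p_*$, where we may take $p_*>p_0$. From now on $p<p_*$, $r$ is small, and

$$h=r^{1/(p_*+4p_0+4)}.$$

*Anchors.* We say that component $j$ is an *anchor* for $t_k^0$ if

- $|t_j-t_k^0|\le C_0r^{1/\nu}$, in the case $\nu<1$;
- $|t_j-t_k^0|\le h$ and $|\gamma_j|\ge c_0$, in the case $\nu=1$.

We claim that, for suitable constants $C_0$ and $c_0$, every $t_k^0$ has an anchor on $E_r$.

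If $\nu<1$ and there is no anchor, apply (1.2) to the function in Condition 6.3 with $\ell=C_0r^{1/\nu}$. This function vanishes at all the $t_j$ and at the other true times. We get $|\beta_k^0|\le CC_0^{-\nu}$, which is false for large $C_0$.

If $\nu=1$, let $T$ be the set of points among $t_1,\dots,t_p,t_1^0,\dots,t_{p_0}^0$ at distance more than $h$ from $t_k^0$. Put

$$q(t)=\prod_{s\in T}\frac{t-s}{t_k^0-s}.$$

Then $\|q\|\le Ch^{-p_*-p_0}$, and $|q(t)|\le2^{p_*+p_0}$ for $|t-t_k^0|\le h$. By (A.6),

$$\Big|\gamma_k^0-\sum_{j:\,|t_j-t_k^0|\le h}\gamma_jq(t_j)\Big|\le Crh^{-p_*-p_0}\le Ch.$$

Since $\gamma_k^0\ne0$, one of the fewer than $p_*$ terms has $|\gamma_j|\ge c_0$. This proves the claim.

In both cases anchors lie within $h$ of their true time, so different true times have different anchors. Thus $E_r\cap\Theta_p$ is empty for $p<p_0$.

*The case $p_0<p<p_*$.* Let $F$ be the event that component $k$ is an anchor for $t_k^0$ for each $k\le p_0$. By exchangeability,

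$$\Pi(E_r\mid p)\le p^{p_0}\,\Pi(E_r\cap F\mid p).$$

On $F$, the first $p_0$ times are separated by a constant, and the values $|w(t_k)|$, $k\le p_0$, are bounded below.

Let $F'$ be the event that component $j=p_0+1$ satisfies

$$|\beta_j|>h,\qquad|w(t_j)|>h,\qquad\min_k|t_j-t_k^0|>2h.$$

Its complement has probability at most $Ch^{a_0}$. We will show that, uniformly in the conditioning values,

$$\Pi\big(E_r\cap F\mid p,(\beta_j,t_j)_{j>p_0}\big)\le Cr^{D_0},\tag{A.8}$$

$$\Pi\big(E_r\cap F\cap F'\mid p,(\beta_j,t_j)_{j>p_0+1}\big)\le Cr^{D_0+1}h^{-4p_0-3}.\tag{A.9}$$

Let $m$ be the number of free components, so $m=p_0$ in (A.8) and $m=p_0+1$ in (A.9). Given the other components, (A.6) confines $(\sum_{j\le m}\gamma_jt_j^l)_{l<2m}$ to a fixed cube of side $Cr$.

Suppose first that $\nu<1$, and fix the free times. The linear map from $(\beta_j)_{j\le m}$ to the first $m$ moments has determinant

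$$\prod_{j\le m}w(t_j)\prod_{i<j\le m}(t_j-t_i).$$

Its modulus is at least $c$ in (A.8) and at least $ch^{p_0+1}$ in (A.9). Since $g$ is bounded, the coefficients contribute a probability of at most $Cr^{p_0}$ and $Cr^{p_0+1}h^{-p_0-1}$, respectively. The anchor times contribute a further factor $Cr^{p_0/\nu}$. Both bounds follow.

Suppose now that $\nu=1$. Consider the Prony map from $(\gamma_j,t_j)_{j\le m}$ to the first $2m$ moments (see Batenkov and Yomdin, 2013). By the confluent Vandermonde formula, its Jacobian has modulus

$$\prod_{j\le m}|\gamma_j|\prod_{i<j\le m}(t_j-t_i)^4.$$

Where this is nonzero the map is at most $m!$-to-one, because a signed measure with at most $2m$ atoms and $2m$ vanishing initial moments is zero.

The Jacobian is at least $c$ in (A.8) and at least $ch^{4p_0+2}$ in (A.9). The density of $(\gamma_j,t_j)_{j\le m}$ is at most $C/\prod_j|w(t_j)|$, hence at most $C$ and $C/h$, respectively. Changing variables gives the bounds $Cr^{2p_0}$ and $Cr^{2p_0+2}h^{-4p_0-3}$. As $D_0=2p_0$, both inequalities again follow.

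Using (A.8) off $F'$ and (A.9) on $F'$, we obtain

$$\Pi(E_r\mid p)\le Cr^{D_0}(h^{a_0}+rh^{-4p_0-3})\le Cr^{D_0}h^{a_0}.$$

This proves (A.7), with $\eta=a_0/(p_*+4p_0+4)$.

*The case $p=p_0$.* Suppose that $d_2(\theta_0,\theta)\le r$, and relabel so that component $k$ is the anchor of $t_k^0$. We claim that $|t_k-t_k^0|^\nu\le Cr$. For $\nu<1$ this holds by definition. For $\nu=1$, apply (A.6) to

$$q(t)=\prod_l(t-t_l)\prod_{l\ne k}(t-t_l^0).$$

This polynomial has bounded coefficients and satisfies $|q(t_k^0)|\ge c|t_k-t_k^0|$, which gives the claim.

Condition 2.1 now yields $\operatorname{sd}(\sum_k(\beta_k-\beta_k^0)X(t_k^0))\le Cr$. Applying (1.2) with $\psi(t)=w(t)\prod_{l\ne k}(t-t_l^0)$ gives $|\beta_k-\beta_k^0|\le Cr$. Finally, (A.1) and the triangle inequality give $|\alpha-\alpha_0|\le Cr$. Hence $d_\Theta(\theta_0,\theta)\le Cr$, and Lemma A.1(ii) concludes the proof. $\square$

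#### Proof of Theorem 7

*A preliminary rate.* Fix $s\in(0,1/2)$. We show that

$$\Theta\setminus B(n^{-1/2+s})\quad\text{is negligible.}\tag{A.10}$$

Choose $y_0$ with $P_0(|Y|>y_0)\le\kappa/4$. If $\|\mu_\theta\|_2>y_0/\kappa$, then Condition 6.1 and the symmetry of the error give $P_\theta(|Y|>y_0)\ge\kappa/2$. The same bound holds for mixtures of such laws, which are therefore at Hellinger distance at least $\kappa/6$ from $f_0$. By Lemma A.2(iii), these parameters are negligible.

All other parameters lie in $E_R$, with $R=y_0/\kappa+\|\mu_0\|_2$. Lemma A.3 with $m$ large gives

$$\Pi(E_R\cap\{p>n^s\})\le Cn^{-sm/2}=O(n^{-2D-4}),$$

whatever $\pi$ is. Combining this with (A.4) for $q_n=\lfloor n^s\rfloor$ proves (A.10).

*The number of components.* For $N$ a power of two, let $A_N=B(2N^{-1/2+s})\setminus\Theta_{p_0}$. Apply Lemma A.2(i) to $A_N$, using Proposition 8. Apply Lemma A.2(ii) to $B(N^{-1/2-s})$, using (A.3). With probability $1-O(N^{-s})$,

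$$\sup_nI_n(A_N)\le CN^{s-(1/2-s)(D+\eta)},\qquad\min_{n\le N}I_n(\Theta)\ge cN^{-(1/2+s)D}.$$

On this event $\max_{n\le N}\Pi_n(A_N)\le CN^{-\eta/2+s(2D+\eta+1)}$, which is at most $CN^{-\eta/4}$ for small $s$. The exceptional probabilities are summable over powers of two.

For $N/2<n\le N$ we have $B(n^{-1/2+s})\setminus\Theta_{p_0}\subseteq A_N$. Together with (A.10), this gives $\Pi_n(p\ne p_0)=O(n^{-\eta/4})$ almost surely. The rest of (ii) follows from Proposition 8 and (A.10) with $s<1/2-\gamma$.

*Removing the logarithms.* We use shells, as in Ghosal et al. (2000, Theorem 2.4). Let $M_n\to\infty$ and $r_i=2^iM_n/\sqrt n$. For those $i\ge0$ with $r_i<n^{-1/2+s}$, put

$$S_i=\Theta_{p_0}\cap B(2r_i)\setminus B(r_i).$$

By Proposition 8, $S_i$ lies in $p_0!$ boxes with sides $O(r_i^{1/\nu})$ in the times and $O(r_i)$ in the other coordinates. Thus $\Pi(S_i)\le Cr_i^D$.

Cut each side into a sufficiently large fixed number of equal parts. By (A.1) and Lemma A.1(i), this splits $S_i$ into a bounded number of sets of Hellinger diameter at most $r_i/2$. Lemma A.2(iv) gives

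$$\mathbb E_0I_n\Big(\bigcup_iS_i\Big)^{1/2}\le Cn^{-D/4}\sum_{i\ge0}(2^iM_n)^{D/2}e^{-4^iM_n^2/4}=o(n^{-D/4}).$$

Adding the negligible set in (A.10), we get

$$n^{D/2}I_n\big(\Theta_{p_0}\setminus B(M_n/\sqrt n)\big)\to0\quad\text{in probability.}\tag{A.11}$$

For $0<y<1$, Lemma A.2(ii) and (A.3) give $P_0(I_n(\Theta)<cy^Dn^{-D/2})\le6y$. Hence $1/I_n(\Theta)=O_{P_0}(n^{D/2})$. With (A.11) and part (ii), this proves the rate $n^{-1/2}$ for $d_H$. Lemma A.1(ii) transfers it to $d_2$, and Proposition 8 with part (ii) transfers it to $d_\Theta$.

*Exactness.* Proposition 8 implies $\Pi(B(r))\le Cr^D$ for small $r$. If $m_n\to0$, then $\mathbb E_0I_n(B(m_n/\sqrt n))=o(n^{-D/2})$. Therefore $\Pi_n(B(m_n/\sqrt n))\to0$ in probability. $\square$

#### Proof of Corollary 9

In the proofs of Theorems 3 and 7, the Gaussian likelihood entered only through Lemma A.1 and the first step of the proof of (A.10).

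Let $\phi$ be the logistic function. Both $\sqrt\phi$ and $\sqrt{1-\phi}$ are Lipschitz, so $d_H(f_\theta,f_{\theta'})\le C\|\mu_\theta-\mu_{\theta'}\|_2$.

For the reverse bound, choose $y_0$ with $\mathbb P(|\mu_0|>y_0)\le\kappa/2$, and let $\Delta=\mu_\theta-\mu_0$. With probability at least $\kappa/2$, we have both $|\mu_0|\le y_0$ and $|\Delta|\ge\kappa\|\Delta\|_2$. On that event,

$$|\phi(\mu_\theta)-\phi(\mu_0)|\ge c\min\{\kappa\|\Delta\|_2,1\}.$$

This bounds $\|f_\theta-f_0\|_1$ from below and gives Lemma A.1(ii).

Lastly, if all moments of $\pi$ are finite, then $\pi(p>n^s)=O(n^{-2D-4})$. So (A.10) follows directly from (A.4). $\square$

### A.3 The limit of the posterior

#### Proof of Theorem 10

We follow the likelihood ratio method of Ibragimov and Has'minskii (1981). Let $\theta_n(z)$ be the ordered parameter with local coordinates $z$. Let $\Lambda_n(z)$ be $L_n(\theta_n(z))$ times the ratio of the prior densities at $\theta_n(z)$ and $\theta_0$, and set $\Lambda_n(z)=0$ if there is no such parameter. Then $\varpi_n=\Lambda_n/\int\Lambda_n$, and the prior ratio tends to one locally uniformly.

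*Finite-dimensional limits.* Write $u=(u_0,u_1,\dots,u_{p_0},u_\sigma)$, and put

$$h=n^{-1/(2\nu)},\qquad V_{nk}(y)=h^{-\nu}\{X(t_k^0+hy)-X(t_k^0)\}.$$

For fixed $z$,

$$\Delta_n:=\sqrt n(\mu_{\theta_n(z)}-\mu_0)=u_0+\sum_ku_kX(t_k^0)+\sum_k\beta_k^0V_{nk}(v_k)+o_{L^2}(1).$$

The $\Delta_n$ are Gaussian and bounded in $L^2$, hence in $L^4$. Expanding the normal likelihood gives

$$\log\Lambda_n(z)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{\frac{\varepsilon_i\Delta_n(X_i)}{\sigma_0^2}+\frac{u_\sigma(\varepsilon_i^2-\sigma_0^2)}{2\sigma_0^4}\Big\}-\frac{\|\Delta_n\|_2^2}{2\sigma_0^2}-\frac{u_\sigma^2}{4\sigma_0^4}+o_{P_0}(1).$$

By Lyapunov's central limit theorem, it remains to identify the limiting covariances. In case (a), $V_{nk}(y)\to yX'(t_k^0)$ in $L^2$.

In case (b), $V_{nk}(0)=0$ and $\|V_{nk}(y)-V_{nk}(y')\|_2^2\to c_*^2|y-y'|^{2\nu}$. For $k\ne l$, the covariance of $V_{nk}(y)$ and $V_{nl}(y')$ is $h^{-2\nu}/2$ times a second difference of $G$ away from zero, so it is $O(h^{2-2\nu})$. The identity $2K(t,s)=K(t,t)+K(s,s)-G(|t-s|)$ gives, for all $k$ and $l$,

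$$\operatorname{Cov}(V_{nk}(y),X(t_l^0))=O(h^{1-\nu}+h^\nu).$$

In both cases the finite-dimensional laws of $\Lambda_n$ therefore converge to those of $\Lambda$.

*Convergence on cubes.* On a fixed cube $Q$, (A.1), (A.2) and Lemma A.1(i) give

$$\mathbb E_0|L_n(\theta_n(z))-L_n(\theta_n(z'))|\le C_Q|z-z'|^\nu.$$

So step functions on a fine grid approximate $\Lambda_n$ in expected $L^1(Q)$-norm, uniformly for large $n$. They also approximate the continuous process $\Lambda$. It follows that $\Lambda_n\to\Lambda$ in law in $L^1(Q)$.

*Tails.* The change to local coordinates has Jacobian $n^{D/2}$. By Proposition 8, for $R\ge1$ and large $n$,

$$\int_{|z|_\infty>R}\Lambda_n\le Cn^{D/2}I_n\big(\Theta_{p_0}\setminus B(cR^\nu/\sqrt n)\big).$$

Since (A.11) holds for every $M_n\to\infty$, we have for each $y>0$

$$\lim_{R\to\infty}\limsup_nP_0\Big(\int_{|z|_\infty>R}\Lambda_n>y\Big)=0.$$

Thus $\Lambda$ is almost surely integrable, and the convergence holds in $L^1(\mathbb R^{2p_0+2})$. As $\int\Lambda>0$, the continuous mapping theorem gives the limit of $\varpi_n$. The matrix $\Gamma$ is nonsingular, since otherwise $\Lambda$ would be constant in some direction and could not be integrable.

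*Coverage.* The limiting marginal of a coordinate $u_i$ is $\mathcal N((\Gamma^{-1}\xi)_i,(\Gamma^{-1})_{ii})$, and $(\Gamma^{-1}\xi)_i\sim\mathcal N(0,(\Gamma^{-1})_{ii})$. The posterior probability of $\{u_i\le0\}$ therefore converges in law to $\mathcal U[0,1]$, which gives the coverage statement. $\square$

### A.4 Examples of processes that satisfy Condition 6

*Part 1.* By the Paley–Zygmund inequality, it suffices that $\|Z\|_4\le C\|Z\|_2$ for all the variables $Z$ in question. This holds for every Gaussian process.

*Processes with a spectral density.* Let $X$ be stationary, or have stationary increments with $X(0)=0$, and let $S$ be its spectral density. Let $\psi(t)=\int e^{it\omega}\tilde\psi(\omega)\,d\omega$ be a real Schwartz function, with $\psi(0)=0$ in the second case. Taking for $U$ the spectral integral of $\overline{\tilde\psi}/S$ gives $\operatorname{Cov}(U,X(t))=\psi(t)$. Hence

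$$\|\psi\|_K^2\le\int|\tilde\psi|^2/S$$

whenever the right side is finite.

Suppose that $S$ is bounded below near the origin. Choose $\tilde w_0$ smooth, even, nonnegative, nonzero and supported close to the origin, so that $w_0>0$ on $[0,1]$. Multiplying $w_0$ by a polynomial does not enlarge the support of its transform. Part 2 then holds with $w=w_0$ in the stationary case, and with $w(t)=tw_0(t)$ in the other.

Suppose further that $S(\omega)\ge c(1+|\omega|)^{-1-2\nu}$. Take a smooth function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. Then $\psi=\chi((\cdot-t_k^0)/\ell)$ satisfies $\|\psi\|_K^2\le C\ell^{-2\nu}$, which is part 3.

This covers fractional Brownian motion of any index $\nu\in(0,1)$, where $S\propto|\omega|^{-1-2\nu}$. It also covers the Ornstein–Uhlenbeck process, where $S\propto(1+\omega^2)^{-1}$ and $\nu=1/2$, and the squared exponential kernel, where $\nu=1$ and part 3 is not needed.

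*Integrated Brownian motion.* Here $\nu=1$, and $\mathcal H(K)$ contains every smooth $\psi$ with $\psi(0)=\psi'(0)=0$. Take $w(t)=t^2$.

*Geometric Brownian motion.* For $X=e^W$ we have $\nu=1/2$. If $\psi$ is smooth and $\psi(0)=0$, then $\operatorname{Cov}(\int_0^1\psi'\,dW,X(t))=e^{t/2}\psi(t)$. This gives part 2 with $w(t)=te^{t/2}$, and part 3 after normalizing the bump functions above.

For part 1, write $Z=\mathbb EZ+\int_0^1\zeta M\,dW$, where $M(t)=e^{W(t)-t/2}$ and $\zeta$ is a deterministic step function. The Burkholder–Davis–Gundy and Minkowski inequalities give

$$\|Z-\mathbb EZ\|_4^2\le C\int_0^1\zeta^2\le C\|Z-\mathbb EZ\|_2^2,$$

and so $\|Z\|_4\le C\|Z\|_2$.
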